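\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[ruled,vlined]{algorithm2e}
\usepackage[round]{natbib}
\usepackage[colorlinks,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\Cal}{\mathrm{Cal}}
\newcommand{\PKL}{\mathrm{PKLCal}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Ind}[1]{\mathbb{I}\{#1\}}
\newcommand{\otil}{\widetilde{O}}
\newcommand{\calD}{\mathcal{D}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\calS}{\mathcal{S}}

\title{Adaptive Calibration from a Single Potential}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

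\begin{abstract}
Online forecasts are easier to calibrate when the environment changes little.
\citet{liu2026} quantified this in terms of two unknown quantities: the number $W$ of
stationary segments, and the total distance $C$ of the outcome means from their median.
Over $T$ rounds, they obtained $\ell_1$ calibration error
$\otil(\min\{\sqrt T+(TC)^{1/3},\sqrt{WT}\})$, and $\ell_2$ and pseudo KL calibration error
$\otil(\min\{(1+C)^{1/3},W\})$. We give a short, self-contained proof of this theorem.
One forecaster attains all of the bounds at once, in $O(\log^2T)$ time per round. It splits
dyadic intervals, as in \citet{huang2026a}, and randomizes between two neighboring intervals
so that a sum of likelihood ratios never increases. The proof needs no regret guarantee,
minimax theorem, epoch schedule, or restart.
\end{abstract}

\section{Introduction}\label{sec:intro}

A forecaster is calibrated if each probability it announces is close to the frequency of the
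outcome on the rounds where it was announced. Randomization makes this achievable against
any sequence of outcomes \citep{foster1998}, but the worst-case error is polynomially larger
than the error on i.i.d.\ data. \citet{liu2026} showed that a forecaster can adapt to where
the environment lies between these extremes. We state their main result below, with the
notation defined in Section~\ref{sec:pre}.

\begin{theorem}[\citealp{liu2026}]\label{thm:main}
For each of the following three errors, an efficient forecaster that knows neither $C$ nor $W$
guarantees, with probability at least $1-\delta$,
\[
\Cal_1=\otil\big(\min\{\sqrt T+(TC)^{1/3},\sqrt{WT}\}\big),\qquad
\Cal_2,\ \PKL=\otil\big(\min\{(1+C)^{1/3},W\}\big).
\]
\end{theorem}

Their proof has three layers. The first is a base forecaster, built on an expert algorithm for
$\Cal_1$ and $\Cal_2$, and on a swap-regret reduction in arcsine coordinates for $\PKL$. The
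second assumes that $C$ is known and builds a new non-uniform grid in every epoch. The third
guesses $C$, tests for stationarity, and restarts the other two. We ask:
\emph{do all of these guarantees follow from one elementary invariant of one forecaster?}

\paragraph{Contributions.}
We show that they do. Table~\ref{tab:compare} compares the available proofs.
\begin{itemize}
\item In Section~\ref{sec:alg}, we give a forecaster that stores two counters for each interval
of a dyadic partition. A direct calculation shows that a potential built from these counters
never increases. This bounds the bias of every interval at every time, which in turn limits
how many intervals are split, in terms of both $C$ and $W$.
\item In Sections~\ref{sec:cal1}--\ref{sec:pkl}, we obtain the three parts of
Theorem~\ref{thm:main} by summing over intervals. The bounds hold together, also against an
adaptive adversary. For $\delta=1/\mathrm{poly}(T)$, their logarithmic factors are no larger
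than those of \citet{liu2026}. Our only probabilistic tool is a Chernoff bound, proved in
Appendix~\ref{app:conc}.
\end{itemize}

\begin{table}[t]
\centering\small
\caption{Proofs of the rates in Theorem~\ref{thm:main}.}\label{tab:compare}
\begin{tabular}{llll}
\toprule
Reference & Metric & Choosing the forecast & Adapting to $C$ and $W$\\
\midrule
\citet{liu2026} & $\Cal_1$ or $\Cal_2$ & multi-scale expert algorithm & epochs, tests, restarts\\
\citet{liu2026} & $\PKL$ & swap-regret reduction & epochs, tests, restarts\\
\citet{huang2026a} & $\Cal_1$ & sleeping experts, minimax & dyadic splitting\\
This paper & all three at once & explicit two-point mixture & dyadic splitting\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{Related work.}
Randomizing between an interval whose outcome frequency is too high and a neighbor whose
frequency is too low is the idea of \citet{foster1999}; see also \citet{foster2021}. We use
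different mixing weights. They follow the principle of defensive forecasting \citep{vovk2005},
which is to prevent a gambler's capital from growing. Our capital is a likelihood ratio with a
maximized denominator, as in universal inference \citep{wasserman2020}.

Bias bounds for individual intervals were derived from expert algorithms by \citet{hu2025}.
Refining the grid near $0$ and $1$ for KL calibration is due to \citet{luo2025}. Pathwise
log-loss comparisons and Hellinger distances also appear in the multiclass work of
\citet{huang2026b}. A separate line of work improves the worst-case exponent $2/3$ for $\Cal_1$
\citep{dagan2025,zhang2026,dai2026}; we do not pursue that question.

\paragraph{Discussion of the closest work.}
\citet{huang2026a} prove the $\Cal_1$ part of Theorem~\ref{thm:main} without restarts, as a
case of a multicalibration theorem. We take two ideas from them: splitting a dyadic interval
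once it has been played enough, and counting near and far intervals separately. The
observation that small bias limits the play of far intervals appears both there and in
\citet{liu2026}.

To control bias, \citet{huang2026a} run AdaNormalHedge over sleeping experts indexed by
interval, sign, and starting time. In each round they solve a linear program whose feasibility
comes from Sion's minimax theorem. Lemma~\ref{lem:potential} replaces all of this. Because it
bounds a KL divergence, it also allows earlier splits near $0$ and $1$, so that the same count
yields $\Cal_2$ and $\PKL$. Unlike their method, ours does not handle contexts.

\section{Preliminaries}\label{sec:pre}

\paragraph{Notations.}
Fix $T\ge2$ and $\delta\in(0,1)$, and set $\iota=\log(60T^3/\delta)>4$. Logarithms are natural.
The notation $O(\cdot)$ hides absolute constants, and $\otil(\cdot)$ also hides powers of
$\iota$. The Bernoulli divergence is $\KL(a,b)=a\log\frac ab+(1-a)\log\frac{1-a}{1-b}$, with
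$0\log0=0$. It dominates the squared Hellinger distance, so $\KL(a,b)\ge(\sqrt a-\sqrt b)^2$.

\paragraph{Problem setup.}
Let $\calF_t$ be the history of the first $t$ rounds, and let
$\E_t=\E[\,\cdot\mid\calF_{t-1}]$. Given $\calF_{t-1}$, the adversary picks a mean
$q_t\in[0,1]$ and the forecaster picks a distribution $\calP_t$ on $[0,1]$. Then
$p_t\sim\calP_t$ and $y_t\sim\mathrm{Ber}(q_t)$ are drawn independently, and the forecaster
sees $y_t$. Each value $z$ has weighted and realized counts
\[
n(z)=\sum_t\calP_t(z),\quad k(z)=\sum_t\calP_t(z)y_t,\qquad
\hat n(z)=\sum_t\Ind{p_t=z},\quad \hat k(z)=\sum_t\Ind{p_t=z}y_t .
\]
Omitting terms with a zero denominator, the three errors are
\[
\Cal_1=\sum_z|\hat k(z)-\hat n(z)z|,\quad
\Cal_2=\sum_z\frac{(\hat k(z)-\hat n(z)z)^2}{\hat n(z)},\quad
\PKL=\sum_z n(z)\,\KL\Big(\frac{k(z)}{n(z)},z\Big).
\]

\paragraph{Non-stationarity measures.}
Let $p^\star$ minimize $\sum_t|q_t-p|$ over $p\in[0,1]$, and let $C$ be the minimum value. Let
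$W=1+\sum_{t<T}\Ind{q_t\ne q_{t+1}}$ count the maximal segments on which $q_t$ is constant.

\paragraph{Concentration on the square-root scale.}
For $X,Y\ge0$, write
\[
X\approx Y\quad\text{if}\quad|\sqrt X-\sqrt Y|=O(\sqrt\iota).
\]
This relation is symmetric and can be chained a bounded number of times. It holds when
$|X-Y|=O(\iota)$, and it is preserved when both sides are multiplied by a number in $[0,1]$.
Squaring gives
\begin{equation}\label{eq:approx}
X\approx Y\quad\Longrightarrow\quad|X-Y|=O(\sqrt{\iota Y}+\iota).
\end{equation}
In this notation, the martingale Chernoff bound reads as follows.

\begin{lemma}\label{lem:conc}
Let $X_t\in[0,1]$ be $\calF_t$-measurable. With probability at least $1-\delta/(6T)$, we have
$\sum_{t\le\tau}X_t\approx\sum_{t\le\tau}\E_t[X_t]$ for all $\tau\le T$.
\end{lemma}

\section{One Forecaster for All Three Measures}\label{sec:alg}

A \emph{cell} is a dyadic interval $J=[i2^{-d},(i+1)2^{-d}]\subseteq[0,1]$. Write $\Delta_J$ for
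its width and $z_J$ for its midpoint, and define
\[
h_J=\frac{\min\{z_J,1-z_J\}}{\Delta_J}\ge\frac12,\qquad N_J=\frac{\iota h_J}{\Delta_J}\ge2 .
\]
The forecaster maintains a partition of $[0,1]$ into cells, in which neighbors share an
endpoint, and it predicts their midpoints. Distinct cells have distinct midpoints, even across
widths, so each error is a sum over cells. We write $n_J,k_J,\hat n_J,\hat k_J$ for the running
counts of $z_J$. A cell is split when $n_J$ reaches $N_J$.

\paragraph{High-level idea.}
We want the outcome frequency of each cell to stay close to that cell. To measure the evidence
that it has not, add one fictitious outcome of each kind and form the likelihood:
\[
\alpha_J=k_J+1,\qquad\beta_J=n_J-k_J+1,\qquad f_J(v)=v^{\alpha_J}(1-v)^{\beta_J}.
\]
The function $f_J$ is unimodal, with maximum at $x_J=\alpha_J/(\alpha_J+\beta_J)$. Its maximum
over $J$ is therefore at the point $u_J$ of $J$ nearest to $x_J$. Both points lie in $(0,1)$.
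The \emph{potential} and \emph{slope} of $J$ are
\begin{equation}\label{eq:M}
M_J=\frac{f_J(x_J)}{\alpha_J\beta_J\,f_J(u_J)}
=\frac{e^{(n_J+2)\KL(x_J,u_J)}}{\alpha_J\beta_J},\qquad
g_J=M_J\,\frac{x_J-u_J}{u_J(1-u_J)} .
\end{equation}
We will see that playing $z_J$ with probability $\pi$ raises $M_J$ by at most
$\pi g_J(y_t-u_J)$. Algorithm~\ref{alg:main} makes these terms cancel.

\begin{algorithm}[ht]
\DontPrintSemicolon
\caption{Hedging between dyadic cells}\label{alg:main}
\textbf{Input:} horizon $T$ and confidence $\delta$. Start with $\Pi=\{[0,1]\}$ and all counts zero.\;
\For{$t=1,\dots,T$}{
Find either (a) a cell $J\in\Pi$ with $g_J=0$, or (b) a cell $J\in\Pi$ and its right neighbor
$J'\in\Pi$ with $g_J>0>g_{J'}$.\;
In case (a), set $\calP_t(z_J)=1$. In case (b), set
$\calP_t(z_J)=\frac{|g_{J'}|}{g_J+|g_{J'}|}$ and $\calP_t(z_{J'})=\frac{g_J}{g_J+|g_{J'}|}$.\;
Predict $p_t\sim\calP_t$, observe $y_t$, and update the weighted counts.\;
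Replace each $J\in\Pi$ with $n_J\ge N_J$ by its two halves, whose counts are zero.\;
}
\end{algorithm}

\paragraph{Basic properties.}
The counts of a cell stop changing once it is split, so $n_J\le N_J+1\le2N_J$ at all times. A
split cell has $T\ge N_J\ge2/\Delta_J$. Hence the algorithm only uses the set $\calD$ of cells
of width at least $1/T$. This set has fewer than $2T$ cells, of $O(\log T)$ different widths.

The leftmost cell of $\Pi$ has $g_J\ge0$ and the rightmost has $g_J\le0$. Thus (a) or (b) is
always available, and binary search on the signs finds one of them. At most two cells are
updated or split in a round. With $\Pi$ stored in a balanced search tree, a round takes
$O(\log^2T)$ operations, counting $\exp$ and $\log$ as one operation each.

\subsection{The potential never increases}

\begin{lemma}\label{lem:potential}
For every outcome sequence, $(n_J+2)\KL(x_J,u_J)\le2\iota$ for all $J\in\calD$ at all times.
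\end{lemma}

\begin{proof}
Fix a round $t$ and a cell $J$, and let $\pi=\calP_t(z_J)$. Drop the subscript $J$ and mark
updated quantities with a prime. If $y_t=1$, then $\alpha'=\alpha+\pi$, $\beta'=\beta$, and the
new likelihood is $v^\pi f(v)$. Its maximum over $[0,1]$ is $(x')^\pi f(x')\le(x')^\pi f(x)$.
Its maximum over $J$ is at least $u^\pi f(u)$. Since $x'\le x\alpha'/\alpha$ and $\pi\in[0,1]$,
\[
M'\le M\,\frac{\alpha}{\alpha'}\Big(\frac{x'}{u}\Big)^{\pi}
\le M\Big(\frac xu\Big)^{\pi}
\le M\Big(1+\pi\,\frac{x-u}{u}\Big)=M+\pi g\,(1-u).
\]
If $y_t=0$, the same calculation with $\beta,1-x,1-u$ in place of $\alpha,x,u$ gives
$M'\le M-\pi gu$. So the round increases $\sum_{J\in\calD}M_J$ by at most
\[
\sum_{J\in\calD}\calP_t(z_J)\,g_J\,(y_t-u_J).
\]
This is zero in case (a). In case (b), both $u_J$ and $u_{J'}$ equal the common endpoint of $J$
and $J'$, and $\calP_t(z_J)g_J+\calP_t(z_{J'})g_{J'}=0$. So it is zero again.

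Initially $f_J(x_J)=1/4$ and $f_J(u_J)\ge z_J(1-z_J)\ge\Delta_J/4$, so $M_J\le T$. Therefore
$\sum_{J\in\calD}M_J\le2T^2$ at all times. All potentials are positive, so \eqref{eq:M} gives
$(n_J+2)\KL(x_J,u_J)\le\log\big(2T^2(T+1)^2\big)\le2\iota$.
\end{proof}

\subsection{Every cell has small bias}

\begin{definition}[Nice event]
Let $\calE$ be the event that every $J\in\calD$ satisfies, at every time $\tau\le T$,
\[
k_J\approx\bar k_J,\qquad\hat k_J\approx\bar k_J,\qquad\hat n_J\approx n_J,
\qquad\text{where }\bar k_J=\sum_{t\le\tau}\calP_t(z_J)q_t .
\]
For cells with $z_J>1/2$, these conditions are imposed with $1-y_t$ and $1-q_t$ in place of
$y_t$ and $q_t$.
\end{definition}

These are fewer than $6T$ instances of Lemma~\ref{lem:conc}, so $\calE$ has probability at least
$1-\delta$. The rest of the argument is deterministic.

\begin{lemma}\label{lem:bias}
On $\calE$, for all $J\in\calD$ at all times,
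\[
|k_J-n_Jz_J|+|\bar k_J-n_Jz_J|=O(\iota h_J),\qquad
|\hat k_J-\hat n_Jz_J|=O\big(\min\{\iota h_J,\sqrt{\iota\hat n_J}\}\big).
\]
\end{lemma}

\begin{proof}
Drop the subscript $J$. Exchanging the outcome labels changes neither the claim nor
Lemma~\ref{lem:potential}, so assume $z\le1/2$. Then $n\le2N=2\iota z/\Delta^2$, which gives
\[
nz\le2\iota h^2\qquad\text{and}\qquad n(\sqrt u-\sqrt z)^2\le n\Delta^2/z\le2\iota .
\]
Lemma~\ref{lem:potential} gives $(n+2)(\sqrt x-\sqrt u)^2\le2\iota$. Together with $\calE$, these
inequalities yield
\begin{equation}\label{eq:chain}
\hat k\approx\bar k\approx k\approx k+1=(n+2)x\approx(n+2)u\approx nu\approx nz\approx\hat nz .
\end{equation}
By \eqref{eq:approx}, every term of this chain is within
$O(\sqrt{\iota nz}+\iota)=O(\iota h)$ of $nz$. This proves the $O(\iota h)$ bounds. If
$\hat n\ge\iota$, then $\hat k\approx\hat nz$ gives $|\hat k-\hat nz|=O(\sqrt{\iota\hat n})$.
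Otherwise $|\hat k-\hat nz|\le\hat n\le\sqrt{\iota\hat n}$.
\end{proof}

\subsection{Few cells are split}

From now on, counts are taken at time $T$. Let $\calS$ be the set of cells that have been split.
For $R\ge1$, call $J\in\calS$ \emph{near} if $z_J$ is within $R\Delta_J$ of one of
$0,p^\star,1$, and \emph{far} otherwise. There are $O(R)$ near cells of each width. The radius
$R$ appears only in the analysis, so it may depend on $C$.

\begin{lemma}\label{lem:count}
There is an absolute constant $A\ge1$ such that the following hold on $\calE$.
\begin{itemize}
\item[(i)] $\calS$ contains $O(W\log T)$ cells of each width.
\item[(ii)] For every $R\ge2A$, we have $\sum_{J\text{ far}}\iota h_J\le2C/R$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $I$ be a set of consecutive rounds, and let $n_J(I)=\sum_{t\in I}\calP_t(z_J)$. The sum
$\sum_{t\in I}\calP_t(z_J)(q_t-z_J)$ is the difference between the values of $\bar k_J-n_Jz_J$
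at two times. By Lemma~\ref{lem:bias}, its absolute value is at most $A\iota h_J$ for an absolute
constant $A\ge1$. Hence, for every $q\in[0,1]$,
\begin{equation}\label{eq:key}
n_J(I)\,|z_J-q|\le A\iota h_J+\sum_{t\in I}\calP_t(z_J)\,|q_t-q| .
\end{equation}
Recall that $\iota h_J=N_J\Delta_J$, and that $n_J\ge N_J$ for $J\in\calS$.

(i) Let $I$ be a segment on which $q_t=q$. Then \eqref{eq:key} gives
$n_J(I)/N_J\le\min\{2,A\Delta_J/|z_J-q|\}$. The cells of $\calD$ of a given width $\Delta$ have
at most $T$ midpoints, spaced $\Delta$ apart. Summing over them gives a harmonic sum, so
$\sum_{J:\Delta_J=\Delta}n_J(I)/N_J=O(\log T)$. Now add up the $W$ segments. Each split cell of
width $\Delta$ contributes at least $1$ to the total.

(ii) Take $I=\{1,\dots,T\}$ and $q=p^\star$. For a far cell, the left side of \eqref{eq:key} is
at least $N_JR\Delta_J=R\iota h_J$. Since $A\le R/2$, we get
$R\iota h_J/2\le\sum_t\calP_t(z_J)|q_t-p^\star|$. The right sides sum over $J$ to at most $C$.
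\end{proof}

\section{Achieving \texorpdfstring{$\Cal_1=\otil(\min\{\sqrt T+(TC)^{1/3},\sqrt{WT}\})$}{the l1 bound}}
\label{sec:cal1}

For $\Cal_1$, we charge the bias of each cell to its parent.

\begin{theorem}\label{thm:cal1}
On $\calE$, Algorithm~\ref{alg:main} has
$\Cal_1=O\big(\min\{\sqrt{\iota T}+(\iota TC)^{1/3},\ \sqrt{\iota WT\log T}\}\big)$.
\end{theorem}

\begin{proof}
Every cell that is used, other than $[0,1]$, is a half $J'$ of some $J\in\calS$, and
$h_{J'}\le2h_J+\frac12\le3h_J$. So Lemma~\ref{lem:bias} gives
$\Cal_1=O\big(\sqrt{\iota T}+\sum_{J\in\calS}\iota h_J\big)$.

A split cell has $\iota h_J\le\min\{\iota/\Delta_J,\ n_J\Delta_J\}$, and $\sum_Jn_J=T$. If
$\calS'\subseteq\calS$ has at most $m$ cells of each width, then
\[
\sum_{J\in\calS'}\iota h_J\le\sum_{d\ge0}\min\{m\iota2^d,\ T2^{-d}\}=O(\sqrt{\iota mT}),
\]
because the terms are at most $\sqrt{\iota mT}$ and decay geometrically on both sides of the
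crossing point. Taking $\calS'=\calS$ and using Lemma~\ref{lem:count}(i) proves the bound in $W$.
Taking $\calS'$ to be the near cells and using Lemma~\ref{lem:count}(ii) gives
$\Cal_1=O(\sqrt{\iota RT}+C/R)$. The choice $R=2A+(C^2/(\iota T))^{1/3}$ proves the bound in $C$.
\end{proof}

\section{Achieving \texorpdfstring{$\Cal_2=\otil(\min\{(1+C)^{1/3},W\})$}{the l2 bound}}
\label{sec:cal2}

For $\Cal_2$, it is enough to count the cells.

\begin{theorem}\label{thm:cal2}
On $\calE$, Algorithm~\ref{alg:main} has $\Cal_2=O(\iota(1+|\calS|))$, and
\begin{equation}\label{eq:size}
\iota(1+|\calS|)=O\big(\min\{\iota\log T+(\iota\log T)^{2/3}C^{1/3},\ \iota W\log^2T\}\big).
\end{equation}
\end{theorem}

\begin{proof}
At most $1+2|\calS|$ cells are used, and each contributes $O(\iota)$ to $\Cal_2$ by
Lemma~\ref{lem:bias}. Lemma~\ref{lem:count}(i) gives $|\calS|=O(W\log^2T)$. A far cell has
$h_J>R$, so Lemma~\ref{lem:count}(ii) allows at most $2C/(\iota R^2)$ far cells. Thus
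$\iota(1+|\calS|)=O(\iota R\log T+C/R^2)$. Choose $R=2A+(C/(\iota\log T))^{1/3}$.
\end{proof}

\section{Achieving \texorpdfstring{$\PKL=\otil(\min\{(1+C)^{1/3},W\})$}{the pseudo KL bound}}
\label{sec:pkl}

The same count applies to $\PKL$, once we check that each cell again costs $O(\iota)$.

\begin{theorem}\label{thm:pkl}
On $\calE$, Algorithm~\ref{alg:main} has $\PKL=O(\iota(1+|\calS|))$, which is bounded in
\eqref{eq:size}.
\end{theorem}

\begin{proof}
Fix a cell with $n>0$, dropping the subscript, and let $L(v)=k\log v+(n-k)\log(1-v)$. The cell
contributes $n\KL(k/n,z)=L(k/n)-L(z)$. We pass from $k/n$ to $z$ through $x$ and $u$:
\begin{align*}
L(k/n)-L(x)&\le n\log\frac{n+2}{n}\le2,\\
L(x)-L(u)&=(n+2)\KL(x,u)+\log\frac{u(1-u)}{x(1-x)}\le2\iota+\log(n+2),\\
L(u)-L(z)&\le L'(z)(u-z)=\frac{(k-nz)(u-z)}{z(1-z)}\le\frac{|k-nz|}{h}=O(\iota).
\end{align*}
The first line uses $x\ge\frac k{n+2}$ and $1-x\ge\frac{n-k}{n+2}$. The second uses
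Lemma~\ref{lem:potential} and $x(1-x)\ge\frac1{2(n+2)}$. The third uses the concavity of $L$,
the bounds $|u-z|\le\Delta/2$ and $z(1-z)\ge h\Delta/2$, and Lemma~\ref{lem:bias}. Since
$n\le T$, the three lines sum to $O(\iota)$.
\end{proof}

Since $\calE$ has probability at least $1-\delta$, Theorems~\ref{thm:cal1}, \ref{thm:cal2},
and~\ref{thm:pkl} together prove Theorem~\ref{thm:main}.

\begin{remark}[KL calibration of the realized forecasts]
The realized error $\sum_J\hat n_J\KL(\hat k_J/\hat n_J,z_J)$ also obeys the bound in
\eqref{eq:size}, with one more factor of $\log T$. As before, assume $z\le1/2$, so that
$\hat k\approx\hat nz$ by \eqref{eq:chain}. If $\hat nz\ge\iota$, the inequality
$\KL(a,z)\le\frac{(a-z)^2}{z(1-z)}$ and \eqref{eq:approx} bound the cell's term by $O(\iota)$.
Otherwise $\hat k=O(\iota)$, and the term is at most
$\hat k\log\frac1z+\hat n\log\frac1{1-z}\le\hat k\log(2T)+2\hat nz=O(\iota\log T)$.
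\end{remark}

\section{Conclusion and Future Work}

The adaptive guarantees of \citet{liu2026} all follow from keeping one sum of likelihood ratios
from growing. This controls the bias of each cell, and inequality~\eqref{eq:key} turns that
control into a count of the splits. Applied to each stationary segment it gives the bounds in
$W$, and applied to the whole horizon it gives the bounds in $C$.

We have not addressed whether these rates are optimal for intermediate values of $C$ and $W$.
It would also be useful to know whether an equally explicit potential exists for multiclass
outcomes, where the cells are no longer linearly ordered.

\appendix

\section{Omitted Proof in Section~\ref{sec:pre}}\label{app:conc}

\begin{proof}[Proof of Lemma~\ref{lem:conc}]
This is the standard exponential-moment argument. Let $S=\sum_{t\le\tau}X_t$ and
$\bar S=\sum_{t\le\tau}\E_t[X_t]$. For $|\lambda|\le1$ we have
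$e^{\lambda X_t}\le1+(\lambda+\lambda^2)X_t$, so
$\E_t[e^{\lambda X_t}]\le e^{(\lambda+\lambda^2)\E_t[X_t]}$. Iterating over $t$ gives
\[
\E\big[e^{\lambda(S-\bar S)-\lambda^2\bar S}\big]\le1 .
\]
Apply Markov's inequality for every $\tau\le T$ and every $\lambda=\pm j^{-1/2}$ with
$j\in\{1,\dots,T\}$. Except with probability $2T^2e^{-\iota}\le\delta/(6T)$, we have
$|S-\bar S|\le\bar S/\sqrt j+\iota\sqrt j$ for all such $\tau$ and $j$. Taking
$j=\lfloor\bar S/\iota\rfloor+1\le T$ gives
\[
|S-\bar S|\le2\sqrt{\iota\bar S}+\iota .
\]
If $\bar S\ge\iota$, then $|\sqrt S-\sqrt{\bar S}|\le|S-\bar S|/\sqrt{\bar S}\le3\sqrt\iota$.
Otherwise $S$ and $\bar S$ are both at most $4\iota$, and $|\sqrt S-\sqrt{\bar S}|\le2\sqrt\iota$.
\end{proof}

\end{document}
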